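# Proportionally Representative Clustering in All Units of Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportionally representative fairness (PRF) is preserved when all distances are multiplied by a constant, but not when a single attribute is rescaled. We ask whether one selection of $k$ centers can be representative for every choice of units at once. For two attributes, each an arbitrary metric space, it can: every group of at least $\ell n/k$ agents receives $\ell$ centers within four times its diameter, whatever the units. Factor 9 is achievable in polynomial time, and factor 1 is impossible. For three attributes, no finite factor is achievable. For any fixed number $m\ge3$ of metric attributes, inflating the quota by $\Theta(\log\log k)$ is necessary and sufficient for a constant factor.

## 1 Introduction

Data about people usually combines attributes that have no common unit. A citizens' panel may need to reflect both where people live and what they believe. Before a metric notion of fairness can be applied, someone must decide how many kilometers equal one step on an opinion scale. That decision determines which groups count as cohesive, and hence which groups are owed representatives. Standardizing the data is just one way of making it.

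Aziz, Lee, Morota Chu, and Vollen [1] introduced *proportionally representative fairness* (PRF) for selecting $k$ centers on behalf of $n$ agents. In their unconstrained setting, a group of at least $\ell n/k$ agents with diameter $y$ is owed $\ell$ centers within distance $y$ of the group. They emphasize that PRF needs no list of protected groups and is invariant under scaling. That invariance, however, only covers rescaling all attributes by the same amount. This leads to our question.

*Can one outcome be proportionally representative for all choices of units simultaneously?*

**Contributions.** We call this requirement *unit-free PRF*. We measure its relaxations by a factor $\alpha$ on distances and a factor $\beta$ on the quota $n/k$.

Our main result is that two attributes require no loss in the quota. Every instance has an outcome with $\alpha=4$ and $\beta=1$, even when each attribute is an arbitrary metric space. The centers combine the first attribute of one agent with the second attribute of another. This is essential: any rule that selects agents' locations, including the unconstrained SEAR algorithm of [1], needs $\beta=\Omega(\log\log k)$.

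We then show that two is the largest number of attributes with this property, and we determine the order of the best $\beta$ for every larger fixed number.

| Setting | Achievable in all metric spaces | Not always achievable |
|---|---|---|
| Two attributes | $\alpha=4$, $\beta=1$ ($\alpha=9$ in polynomial time) | $\alpha<2^{1/12}$, $\beta=1$ |
| $m\ge3$ attributes | $\alpha=14$, $\beta=O(m^2\log\log k)$ | any $\alpha$, $\beta=o(\log\log k)$, even in $\mathbb R^3$ |

*Table 1: Guarantees for unit-free $(\alpha,\beta)$-PRF.*

## 2 Related Work

### 2.1 Fair clustering

Chen et al. [2] introduced proportional fairness (PF), and Micha and Shah [3] studied it with unconstrained centers. Kellerhals and Peters [4] related PRF to multiwinner voting axioms and to other fairness notions. Cookson, Deltl, and Oh [5] recently obtained the optimal PF factor of 2 when agents' locations are available as centers. These guarantees concern one given metric. Cookson, Shah, and Yu [6] combine centroid and non-centroid losses, but the combined loss is again part of the input. We are not aware of earlier work on proportional clustering under all rescalings of the attributes.

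### 2.2 Comparison with piercing boxes

For real attributes and $\ell=1$, our problem resembles finding a weak $\varepsilon$-net for axis-parallel boxes. In fixed dimension, such nets of size $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ are known from Aronov, Ezra, and Sharir [7], Ezra [8], and Agarwal et al. [9]. Recent work treats products of trees [10] and gives a linear bound for piercing rectangles [11]. These bounds lose at least a constant factor in the number of points, which for us would be a loss in the quota. Theorem 1 has no such loss, covers every $\ell$, and applies to arbitrary metrics.

We borrow several ideas. It is classical that crossing rectangles form a partial order [12]; Tomon [13] notes this for dyadic rectangles. The charging in Lemma 1 is the reweighting argument used for SEAR [1]. Theorem 2 follows the sample-and-repair scheme of [7–9], with Lemma 3 replacing their coordinate decompositions. Lemma 4 and Theorem 3(ii) are variants of the lower bound of Pach and Tardos [14] for strong nets, which builds on [15].

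## 3 Towards an Axiom That Does Not Depend on Units

There are $m$ *attributes*, which are metric spaces $(\mathcal X_j,d_j)$. A set $N$ of $n$ agents has locations in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$, and locations may coincide. We write $d_j(x,y)$ for the distance between the $j$-th attributes of two points or agents. A *group* is a nonempty subset of $N$. An *outcome* is a multiset of $k\le n$ points of $\mathcal X$, and the *quota* is $q=n/k$.

A choice of units $\lambda\in\mathbb R_{>0}^m$ gives the metric
$$d_\lambda(x,y)=\max_j\lambda_jd_j(x,y).$$

**Definition 1 (Unit-free PRF).** An outcome satisfies *$(\alpha,\beta)$-PRF* for a metric if, for every integer $\ell\ge1$ and every group $S$ with $|S|\ge\beta\ell q$, at least $\ell$ centers are each within $\alpha\operatorname{diam}(S)$ of some member of $S$. It satisfies *unit-free $(\alpha,\beta)$-PRF* if this holds for every $d_\lambda$. We omit $\beta$ when $\beta=1$.

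The unconstrained axiom of [1] is 1-PRF. Combining attributes by an $L_p$ norm instead of the maximum changes distances by a factor of at most $m^{1/p}$. Our positive results therefore carry over with $\alpha$ multiplied by $m^{1/p}$, and the impossibilities that hold for every $\alpha$ carry over unchanged.

**Example 1.** Place agents at $(0,0),(0,1),(2,0),(2,1)$ and let $k=2$. The outcome $\{(0,0),(2,0)\}$ satisfies PRF in the given units. If the second attribute is multiplied by a large $M$, the two upper agents still have diameter 2, but their nearest center is at distance $M$. In contrast, $\{(0,0),(2,1)\}$ satisfies PRF in all units.

We can eliminate $\lambda$ from the definition. The *width* of $S$ in attribute $j$ is $\omega_j(S)=\max_{i,i'\in S}d_j(i,i')$. A point $x$ *$\alpha$-serves* $S$ if some $i\in S$ satisfies
$$d_j(x,i)\le\alpha\,\omega_j(S)\qquad\text{for all }j.$$

**Proposition 1.** *An outcome satisfies unit-free $(\alpha,\beta)$-PRF if and only if, for every $\ell$, every group $S$ with $|S|\ge\beta\ell q$ is $\alpha$-served by at least $\ell$ centers.*

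*Proof.* The $d_\lambda$-diameter of $S$ is $\max_j\lambda_j\omega_j(S)$, which gives sufficiency. For necessity, fix $S$ and take $\lambda_j=1/(\omega_j(S)+\eta)$ with $\eta>0$. The diameter is then at most 1. So there are $\ell$ centers $x$, each with some $i\in S$ satisfying $d_j(x,i)\le\alpha(\omega_j(S)+\eta)$ for all $j$. There are finitely many numbers $d_j(x,i)$, so for small enough $\eta$ these centers $\alpha$-serve $S$. ∎

The requirement can fail on a small instance.

**Example 2 (Three attributes admit no finite factor).** Place seven agents at the corners of the closed polygon
$$(0,0,0),\ (1,0,0),\ (1,1,0),\ (2,1,0),\ (2,1,1),\ (0,1,1),\ (0,0,1).$$
Each consecutive pair has width zero in two attributes. For any $\alpha$, a center that $\alpha$-serves the pair must therefore lie on the line through it. The seven lines are
$$(*,0,0),\ (1,*,0),\ (*,1,0),\ (2,1,*),\ (*,1,1),\ (0,*,1),\ (0,0,*).$$
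Lines in the second and third directions meet only at $(0,0,1)$, which is on no line in the first direction. Thus no point lies on three lines, and four centers are needed.

Add a copy translated by $(3,3,3)$, whose lines miss those of the original, and set $k=7$. Then $q=2$, but eight centers are needed.

## 4 Fairness for Two Attributes

With two attributes, the obstruction of Example 2 disappears.

**Theorem 1.** *Every instance with two metric attributes has an outcome satisfying unit-free 4-PRF. An outcome satisfying unit-free 9-PRF can be computed in polynomial time. For two real attributes, the polynomial-time factor improves to 5.*

The idea is that two overlapping groups relate in one of two ways. If one is at least as narrow in both attributes, then its centers also serve the other. Otherwise each is narrower in one attribute, and a single center can serve both by copying each attribute from the narrower group. Agents have to split their weight only between groups related in the first way.

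Fix a family $\mathcal G$ of groups. Let $a(S)$ and $b(S)$ be $\omega_1(S)$ and $\omega_2(S)$ rounded up to $\{0\}\cup\{2^z:z\in\mathbb Z\}$. Rounding at most doubles a width. For $S,T\in\mathcal G$, write
$$S\to T\quad\text{if}\quad S\cap T\ne\emptyset,\quad a(S)<a(T),\quad b(S)>b(T).$$
The transitive closure $\prec$ of this relation is a strict partial order on $\mathcal G$.

List $\mathcal G$ in nondecreasing order of $a+b$. Let $I(S)$ consist of the groups $T$ that are listed before $S$, meet $S$, and satisfy $a(T)\le a(S)$ and $b(T)\le b(S)$. We use the following fact:

$(\ast)$ *A group $T$ that is listed before $S$ and meets $S$ is incomparable with $S$ if and only if $T\in I(S)$.*

Indeed, comparable groups are strictly and oppositely ordered by $a$ and $b$, so members of $I(S)$ are incomparable with $S$. Conversely, if $a(T)>a(S)$, the listing order forces $b(T)<b(S)$, so $S\to T$. Likewise, $b(T)>b(S)$ gives $T\to S$.

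> **Algorithm 1 (Chain Selection).**
>
> 1. For each $S\in\mathcal G$ in the listed order, let $w(S)$ be the largest total number of tokens held by an antichain contained in $I(S)$. Give $S$ exactly $\mu(S)=\max\{0,\lfloor|S|/q\rfloor-w(S)\}$ tokens.
> 2. Order the tokens by $\prec$ on their groups, so that tokens of the same group are incomparable. Partition the tokens into as few chains as possible.
> 3. Open one center for each chain. Copy its first attribute from a member of the chain's lowest group, and its second attribute from a member of the chain's highest group.
> 4. Add arbitrary centers until there are $k$.

The proof of Theorem 1 rests on two lemmas.

**Lemma 1.** *Step 2 produces at most $k$ chains.*

*Proof.* By Dilworth's theorem [16], the minimum number of chains that partition a finite partial order equals the size of its largest antichain. It therefore suffices to show that every antichain $\mathcal A\subseteq\mathcal G$ holds at most $k$ tokens. We may assume that $\mu(S)>0$ for all $S\in\mathcal A$.

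Give every agent weight 1. Go through $\mathcal A$ in the listed order, and let each group $S$ pay $\mu(S)q$ out of its members' remaining weights. We claim that this is always possible.

Only earlier groups of $\mathcal A$ that meet $S$ can have used weight from $S$. By $(\ast)$, they form an antichain in $I(S)$, so together they have paid at most $w(S)q$. The weight remaining in $S$ is thus at least $|S|-w(S)q\ge\mu(S)q$, which proves the claim.

The total payment is at most $n=kq$, so $\sum_{S\in\mathcal A}\mu(S)\le k$. ∎

**Lemma 2.** *If $x$ is the center of a chain containing a token of $T$, then every $i\in T$ satisfies $d_1(x,i)\le2a(T)$ and $d_2(x,i)\le2b(T)$.*

*Proof.* Refine the chain to a path $S_1\to\dots\to S_t$ in $\mathcal G$ with the same endpoints, and let $T=S_h$. Consecutive groups meet, so the triangle inequality gives
$$d_1(x,i)\le a(S_1)+\dots+a(S_h),\qquad d_2(x,i)\le b(S_h)+\dots+b(S_t).$$
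In each sum, the nonzero terms are distinct powers of two, and the largest term belongs to $S_h$. ∎

*Proof of Theorem 1.* By Lemma 1, the algorithm returns $k$ centers. Fix $S\in\mathcal G$ and an antichain $\mathcal A\subseteq I(S)$ holding $w(S)$ tokens. By $(\ast)$, the family $\mathcal A\cup\{S\}$ is also an antichain. It holds at least $\lfloor|S|/q\rfloor$ tokens, and these lie in different chains.

Consider one such token, with group $T$ and center $x$, and choose $i\in T\cap S$. Lemma 2 gives
$$d_1(x,i)\le2a(T)\le2a(S)\le4\omega_1(S),$$
and similarly $d_2(x,i)\le4\omega_2(S)$. Hence every $S\in\mathcal G$ is 4-served by at least $\lfloor|S|/q\rfloor$ centers. Taking $\mathcal G$ to be the family of all groups and applying Proposition 1 proves the first claim.

There are at most $k|\mathcal G|$ tokens, and largest antichains and smallest chain partitions can be found by bipartite matching [17]. So the algorithm runs in polynomial time whenever $\mathcal G$ has polynomial size.

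For general attributes, let $\mathcal G$ consist of the at most $n^5$ groups
$$\{i'\in N:\ d_1(i,i')\le y_1,\ d_2(i,i')\le y_2\},$$
where $i\in N$ and $y_j$ ranges over the $d_j$-distances between agents, including zero. Given any group $S$, choose $i\in S$ and $y_j=\omega_j(S)$. The resulting $T\in\mathcal G$ contains $S$ and has $\omega_j(T)\le2\omega_j(S)$. A center that 4-serves $T$ is within $8\omega_j(S)+\omega_j(S)$ of $i$ in each attribute $j$, so it 9-serves $S$.

For real attributes, use the $O(n^4)$ groups cut out by axis-parallel rectangles. The agents in the bounding rectangle of $S$ form a group with the same widths as $S$, so the same argument gives $4+1=5$. ∎

**Remark 1 (Proportional fairness).** The factor-4 outcome also satisfies 10-approximate PF [2] in all units. Fix $\lambda$, a group $S$ with $|S|\ge q$, and a point $c$. Let $i\in S$ be farthest from $c$, at distance $D$. Then $\operatorname{diam}(S)\le2D$, so some center is within $8D+2D=10D$ of $i$.

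Appendix A shows that some loss in distance is unavoidable.

## 5 Fairness for Three or More Attributes

By Example 2, three attributes force a larger quota. The next two theorems determine how much larger.

**Theorem 2.** *For $k\ge4$, every instance with $m$ metric attributes has an outcome satisfying unit-free $(14,\beta)$-PRF with $\beta=O(m^2\log\log k)$.*

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ such that, for every $\alpha\ge1$ and $k\ge k_0$:*

*(i) some instance in $\mathbb R^3$ has no outcome satisfying unit-free $(\alpha,c\log\log k)$-PRF;*

*(ii) some instance in $\mathbb R^2$ has no such outcome consisting of agents' locations.*

Part (i) extends to $m>3$ by adding constant attributes.

### 5.1 The upper bound

Call a group *large* if it has at least $q$ members. For a large group $S$, let
$$\Gamma_j(S)=\{i\in N:d_j(i,S)\le5\omega_j(S)\}.$$
The *type* of $S$ is the vector with entries $\lfloor\log_2(|\Gamma_j(S)|/q)\rfloor$. There are $H=(\lfloor\log_2k\rfloor+1)^m$ possible types.

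Two narrow groups can be far apart even though a wide group meets both. The next lemma shows that this cannot happen within a type.

**Lemma 3.** *Let $S_0,\dots,S_5$ be large groups of one type, not necessarily distinct, such that consecutive groups meet. If $\omega_j(S_5)\le\omega_j(S_0)$, then $d_j(i,i')\le14\,\omega_j(S_0)$ for all $i\in S_0$ and $i'\in S_5$.*

*Proof.* All distances refer to attribute $j$. Put $\omega=\omega_j(S_0)$. It suffices to find members of $S_0$ and $S_5$ within $12\omega$ of each other. Let $T$ be the widest of $S_1,\dots,S_4$, with width $W$.

If $W\le3\omega$, then an agent of $S_0\cap S_1$ and an agent of $S_4\cap S_5$ are within $4W\le12\omega$.

Suppose that $W>3\omega$. Every agent in $\Gamma_j(S_0)$ is within $6\omega$ of an agent in $S_0\cap S_1$, who is within $3W$ of $T$. Since $6\omega+3W\le5W$, we have $\Gamma_j(S_0)\subseteq\Gamma_j(T)$. Likewise $\Gamma_j(S_5)\subseteq\Gamma_j(T)$. Equality of types gives
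$$|\Gamma_j(S_0)|+|\Gamma_j(S_5)|>|\Gamma_j(T)|.$$
So $\Gamma_j(S_0)$ and $\Gamma_j(S_5)$ intersect, and some members of $S_0$ and $S_5$ are within $10\omega$. ∎

*Proof of Theorem 2.* In this proof, "serves" means "14-serves". Set
$$\beta=160\ln\big(12H(320mH)^m\big)=O(m^2\log\log k),$$
and note that $\beta\ge\max\{20,2m\}$.

*Stars.* For each type, choose a maximal family of pairwise disjoint large groups of that type, and call them *hubs*. The *star* of a hub consists of all large groups of the same type that meet it. The *support* of a star is the union of its groups. There are at most $kH$ stars, and by maximality every large group belongs to one.

*Anchors.* For an agent $i$ and a type $s$, let $\mathcal F(i,s)$ consist of all groups in the stars of type $s$ whose supports contain $i$. Any two groups $S,S'\in\mathcal F(i,s)$ are joined by a sequence as in Lemma 3:
$$S,\ \text{a hub},\ \text{a group containing }i,\ \text{a group containing }i,\ \text{a hub},\ S'.$$
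Define the *anchor* $z(i,s)$ by copying each attribute $j$ from a member of a group that minimizes $\omega_j$ over $\mathcal F(i,s)$. If this family is empty, choose any point. By Lemma 3, the anchor serves every group in $\mathcal F(i,s)$.

*Agents that serve a group.* Fix a star with support $U$. For $i\in U$, let $\rho_j(i)$ be the least value of $\omega_j$ among the groups of the star that contain $i$. If $S$ is in the star and $\rho_j(i)\le\omega_j(S)$ for all $j$, then the location of $i$ serves $S$. This follows from Lemma 3, applied in each attribute with the hub as all four middle groups.

For each $j$, sort $U$ by $\rho_j$. Let $\mathcal O$ consist of all intersections of $m$ prefixes, one from each order, whose lengths are multiples of $\lceil q\rceil$. Then $|\mathcal O|\le(|U|/q+1)^m$.

For $S$ in the star, the set $\{i\in U:\rho_j(i)\le\omega_j(S)\}$ is a prefix containing $S$. Shortening it to a multiple of $\lceil q\rceil$ removes fewer than $q$ agents. Hence some $O\in\mathcal O$ has at least $|S|-mq$ members, all of whom serve $S$.

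*Sampling.* Let $\kappa=\lfloor k/3\rfloor\ge k/5$. Open centers at $\kappa$ uniformly random agents and at the anchors of $\kappa$ uniformly random pairs $(i,s)$, with all draws independent. Call a star *$\ell$-deficient* if it contains a group of size at least $\beta\ell q$ that is served by fewer than $\ell$ of these centers.

If each of $\kappa$ independent trials succeeds with probability at least $\beta\ell/(2k)$, then the expected number of successes is at least $\beta\ell/10\ge2\ell$. By the Chernoff bound, fewer than $\ell$ trials succeed with probability at most $e^{-\beta\ell/80}$. We apply this to a star with support $U$ in two cases.

- Suppose $|U|\ge\beta\ell qH$. With probability at least $\beta\ell/k$, a random pair $(i,s)$ has $i\in U$ and $s$ equal to the star's type. Its anchor then serves every group in the star.
- Suppose $|U|<\beta\ell qH$. Then $|\mathcal O|\le(2\beta\ell H)^m$. If the star is $\ell$-deficient, some $O\in\mathcal O$ with $|O|\ge\beta\ell q/2$ receives fewer than $\ell$ of the sampled agents. Each sampled agent lands in such a set with probability at least $\beta\ell/(2k)$.

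In both cases, the star is $\ell$-deficient with probability at most $(2\beta\ell H)^me^{-\beta\ell/80}$.

*Repair.* For each $\ell$ and each $\ell$-deficient star, add $\ell$ copies of an anchor that serves every group in the star. Put $\gamma=e^{-\beta/160}\le1/2$. Using $x^m\le(160m)^me^{x/160}$ with $x=\beta\ell$, the expected number of added centers is at most
$$kH(320mH)^m\sum_{\ell\ge1}\ell\gamma^\ell\ \le\ 4\gamma\,kH(320mH)^m\ =\ \frac k3.$$
So some realization uses at most $k$ centers in total. Pad it to $k$ centers and apply Proposition 1. ∎

### 5.2 The lower bound

We first build a planar instance that is hard to serve from agents' locations. We then take a product of copies of it, in which a center can profit from mixing the attributes of different agents in only one factor.

**Lemma 4.** *Let $r\ge2$ be an integer, let $L=4r\cdot4^r$, and let $P$ be a set of size $r2^L$. There are maps $\sigma,\tau:P\to\{0,1\}^L$ with the following properties. For all binary strings $u,v$ with $|u|\ge1$ and $|u|+|v|=L$, the block*
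$$P(u,v)=\{g\in P:\ \sigma(g)\text{ starts with }u,\ \tau(g)\text{ starts with }v\}$$
*has $r$ elements. Every subset of $P$ that meets all blocks has more than $|P|/4$ elements.*

*Proof.* Let $\tau$ take each value $r$ times. We choose the bits of $\sigma$ in rounds $t=1,\dots,L$. Before round $t$, the $2^{L-1}$ sets $P(u,v)$ with $|u|=t-1$ and $|v|=L-t$ partition $P$. By induction, each has $2r$ elements, since it is the disjoint union of $P(u,v0)$ and $P(u,v1)$. In each of these sets, independently, assign bit 0 to a uniformly random half and bit 1 to the rest. This gives the block sizes.

Fix $Y\subseteq P$ with $|Y|\le|P|/4=r2^{L-2}$. In each round, whatever happened earlier, at least $2^{L-2}$ of the sets contain at most $r$ elements of $Y$. Each of these produces a block disjoint from $Y$ with probability at least $\binom{2r}{r}^{-1}\ge4^{-r}$. So $Y$ meets all blocks with probability at most
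$$\exp(-4^{-r}L2^{L-2})=e^{-|P|}.$$
A union bound over at most $2^{|P|}$ sets $Y$ completes the proof. ∎

To turn strings into coordinates, set $\theta=1/(2\alpha+3)$ and $\operatorname{val}(s)=\sum_{t\ge1}s_t\theta^t\in[0,1]$. Given a set $\Sigma$ of binary strings of equal length, *decode* each real number to a string in $\Sigma$ of nearest value, breaking ties in a fixed way.

**Lemma 5.** *Suppose the strings in $A\subseteq\Sigma$ share a prefix, and $x$ is within $\alpha\operatorname{diam}(\operatorname{val}A)$ of $\operatorname{val}(s)$ for some $s\in A$. Then $x$ decodes to a string with that prefix.*

*Proof.* Let the prefix have length $t$. Then $\operatorname{diam}(\operatorname{val}A)\le\theta^{t+1}/(1-\theta)$, so the decoded string has value within $2\alpha\theta^{t+1}/(1-\theta)$ of $\operatorname{val}(s)$. A string without the prefix has value at least $\theta^t(1-2\theta)/(1-\theta)$ away from $\operatorname{val}(s)$. This is larger, since $2\alpha\theta<1-2\theta$. ∎

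*Proof of Theorem 3.* In this proof, "serves" means "$\alpha$-serves". Take $P,\sigma,\tau$ from Lemma 4. Let $\iota$ be an injective binary code of fixed length on $P$, and form the concatenations $\bar\sigma(g)=\sigma(g)\iota(g)$ and $\bar\tau(g)=\tau(g)\iota(g)$. In each attribute, we decode with respect to the agents' strings.

*Two attributes.* Place agent $g\in P$ at $(\operatorname{val}\bar\sigma(g),\operatorname{val}\bar\tau(g))$. An agent's coordinates decode to its own strings. By Lemma 5, its location serves a block only if the agent belongs to that block. Serving all blocks from agents' locations therefore takes more than $|P|/4$ centers.

*Three attributes.* The agents are the tuples $g=(g_1,\dots,g_L)\in P^L$, located at
$$\Big(\operatorname{val}\big(\bar\sigma(g_1)\cdots\bar\sigma(g_L)\big),\ \operatorname{val}\big(\bar\tau(g_1)\cdots\bar\tau(g_L)\big),\ \operatorname{val}\big(\iota(g_L)\cdots\iota(g_1)\big)\Big).$$
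Note that the third attribute reads the entries in reverse. An *$h$-line* is obtained by fixing every entry except the $h$-th. On each $h$-line, each block determines a group of $r$ agents, which we call an *$h$-group*.

The three coordinates of a point $x$ decode to the strings of three tuples $e,e',e''\in P^L$. Suppose that $x$ serves the $h$-group given by the block $P(u,v)$ and the fixed entries $g_t$, $t\ne h$. Lemma 5 gives:

1. $e_t=e'_t=g_t$ for all $t<h$;
2. $e''_t=g_t$ for all $t>h$;
3. $\sigma(e_h)$ starts with $u$, and $\tau(e'_h)$ starts with $v$.

By items 1 and 2, all $h$-groups served by $x$ lie on one line. By item 3, there are at most $L$ of them, one for each length of $u$. If $e_h=e'_h$, they all contain the agent on that line whose $h$-th entry is $e_h$. If $e_h\ne e'_h$ and $x$ serves some $h$-group, then by item 1, $h$ is the first position at which $e$ and $e'$ differ. This can happen for only one $h$.

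Consequently, there are sets of agents $Y(x,h)$, meeting all $h$-groups served by $x$, with
$$\sum_{h=1}^L|Y(x,h)|\le(L-1)+L<2L.$$
Suppose that $X$ serves all $h$-groups for every $h$. By Lemma 4, for each $h$ the set $\bigcup_{x\in X}Y(x,h)$ contains more than a quarter of every $h$-line. Summing over $h$ gives $2L|X|>L|P|^L/4$, so $|X|>|P|^L/8$.

*Choice of parameters.* Each construction has some number $n_0\le|P|^L$ of agents and needs more than $n_0/8$ permitted centers to serve its groups of size $r$. Given $k$, choose the largest $r$ with $|P|^L\le k$. Since $\log_2(|P|^L)\le2L^2=2^{O(r)}$, we have $r=\Omega(\log\log k)$, independently of $\alpha$.

Take $\lceil8k/n_0\rceil$ copies, translated by successive multiples of $2\alpha+2$ in the first attribute. No point serves groups in two copies, and no agent's location serves a group in another copy. The total number of agents satisfies $8k\le n\le9k$. Serving all the groups takes more than $n/8\ge k$ centers, yet each group has $r\ge(r/9)q$ members. Proposition 1 now rules out every $\beta\le r/9$. ∎

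## 6 Discussion

With two attributes, proportional representation does not require agreement on their relative importance. One outcome gives every group its full number of centers under every weighting, at a constant loss in distance. With three or more attributes, the quota must grow by a factor of order $\log\log k$. Example 2 and Theorem 3 use only $\ell=1$. They therefore also rule out approximate PF in all units at the same quotas, since a group can propose a member's location as its center.

We have not determined the best distance factor for two metric attributes, which lies between $2^{1/12}$ and 4. We also do not know whether exact unit-free PRF is always achievable for two real attributes. Finally, Theorem 2 is an existence result with large constants, so the best quota for three attributes and moderate $k$ remains open.

## Appendix A. Failure of Exact Unit-Free PRF for Two Attributes

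**Proposition 2.** *There is an instance with two metric attributes that has no unit-free $\alpha$-PRF outcome for any $\alpha<2^{1/12}$.*

*Proof.* Let $V=\{0,1,2\}^4$, and join two vertices if they differ in exactly one position. Call that position $j\in\{0,1,2,3\}$ the *direction* of the edge. The *class* of the edge is $3j+s$, where $s$ is the value that neither endpoint takes in position $j$. The edges at a vertex have distinct classes. The graph has 108 triangles, 27 in each direction.

Define two metrics on $V$. An edge of class $t$ has $d_1$-length $2^{t/12}$ and $d_2$-length $2^{(11-t)/12}$. Distinct nonadjacent vertices are at distance 2 in both. All positive distances lie in $[1,2]$, so the triangle inequality holds. Place an agent at $(i,i)$ for each $i\in V$, and let $k=41$. Since $q=81/41<2$, every edge must be $\alpha$-served.

Suppose that a center $(u,v)$ serves an edge of class $t$ through its endpoint $i$. Since $\alpha<2^{1/12}$, both of the following hold:

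- $u=i$, or $ui$ is an edge of class at most $t$;
- $v=i$, or $vi$ is an edge of class at least $t$.

Let a center score 2 on a triangle if it serves all three edges, 1 if it serves one or two, and 0 otherwise. We claim that every center scores at most 5 in total.

- If $u=v$, every served edge contains $u$. Indeed, when $i\neq u$, the edge $ui$ has class $t$ and so is the served edge. The score is at most 4.
- If $u$ and $v$ differ only in position $j$, then $i$ lies in the triangle containing them. Edges served through $u$ have direction at most $j$, those through $v$ have direction at least $j$, and those through the third vertex have direction $j$. The score is at most 2 in direction $j$ and at most 1 in each other direction.
- If they differ in two positions, then $i$ is a common neighbor for which the class of $ui$ is at most that of $vi$. Only one such vertex exists, so the score is at most 4.
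- If they differ in more positions, no edge is served.

Serving every edge requires a total score of at least 2 on each triangle, hence at least 216 overall. But 41 centers score at most 205. ∎
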